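\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myremark}{Remark}
\newtheorem{myproblem}{Problem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill{\scriptsize$\blacksquare$}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trd}{trdeg}

\title{Single-Sensor Observability and Isolation of Non-Separating Link Failures under the Sinusoidal Agreement Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the linear agreement protocol, a network of $n$ agents may need $n-1$ sensors merely to detect its link failures. This paper shows that sinusoidal (Kuramoto) coupling removes that obstruction. First, every connected undirected network with positive weights is observable from any one agent: the response of that agent and its first $n-1$ derivatives determine almost every state up to finitely many possibilities. Next, suppose that one link fails, that it lies on a cycle, and that its two ends do not separate the graph. This covers every link of a $3$-connected graph. At almost every state, the one-sided derivatives of order at most $n$ at one sensor then determine the failed link, the graph, the weights and the state, up to relabeling. Uniqueness holds among all connected networks with at most $n$ agents, at most one failure, and parameters in a prescribed countable set. The derivatives are assumed exact. No genericity is required of the weights, so unweighted and highly symmetric graphs are included.
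\end{abstract}

\section{Introduction}

A link failure changes the collective behavior of a multi-agent network \cite{mesbahi}, and a designer would like to locate it at once from few measurements. Rahimian and Preciado \cite{rp13} showed that under the linear agreement protocol a failure produces a jump in a derivative of a sensor's response, with an order fixed by the distance from the link to the sensor. They used this law to place sensors, extended it to networks of linear subsystems \cite{rp15}, and proposed nonlinear dynamics as a further step.

For linear networks the limits of failure detection are now well understood. The states at which two topologies cannot be told apart are described through Laplacian eigenvectors in \cite{bt,pv}, and graph conditions for detection and isolation with generic weights are given in \cite{zhang}. For a given set of weights, such as the unit weights of \cite{rp13}, repeated eigenvalues can force the designer to observe nearly every agent. Less is known for nonlinear networks. The method of \cite{sz} isolates link faults from the steady states of the agents. Joly \cite{joly} proves observation results from a single cell for generic vector fields, which leaves any particular protocol undecided. Gill and Li \cite{gill} study different Kuramoto networks that partial measurements fail to distinguish.

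The aim of this paper is to show that, for the sinusoidal protocol, one sensor is enough at almost every state, wherever it is placed and whatever the positive weights are. Theorem~\ref{thm:obs} gives observability, up to a finite ambiguity, for all connected undirected networks. Theorem~\ref{thm:iso} isolates a single failure of a non-separating link with no knowledge of the state or the graph, given the number of agents and a countable set containing the parameters. Linearization at agreement cannot give these results, since both are false for the linear protocol. The proofs use the singularities that the links create in complex time. These reach the sensor by the same distance law as the jumps of \cite{rp13}.

Three established ideas are borrowed: the formulation of observability by differential fields \cite{diop}, the study of maximal families of singular solutions \cite{amv}, and the decomposition of the Kuramoto equations along faces of their Newton polytope, which is used for equilibria in \cite{chen}.

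Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:sing} classifies the relevant singularities and follows them to the sensor. The two theorems are stated and proved in Section~\ref{sec:place}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes.

\section{Graphs, Fields and Divisors}\label{sec:pre}

A \emph{network} $\G$ is an undirected simple graph on $n$ agents, with weights $w_{ij}=w_{ji}>0$ on its links and real biases $b_i$. Set $w_{ij}=0$ if there is no link. The states $x_i\in\mathbb{R}/2\pi\mathbb{Z}$ evolve by
\begin{equation}
\dot x_i=b_i+\sum_j w_{ij}\sin(x_j-x_i).\label{eq:dyn}
\end{equation}
The agreement protocol is the case $b=0$. A \emph{failure} sets the weight of one link to zero in both directions and leaves the state continuous. A link is \emph{non-separating} if it lies on a cycle and the graph stays connected when both of its ends are deleted.

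Put $z_k=\exp(\ii x_k)$ and let $\sigma_k$ be the $k$-th unit vector. Each link $\{i,j\}$ gives two \emph{roots} $\pm(\sigma_i-\sigma_j)$. Let $E$ be the set of roots. For $e=\sigma_i-\sigma_j$ write $z^e=z_i/z_j$ and $a_e=w_{ij}z^e/2$. For a vector $u$, let $\partial_u$ be the derivation with $\partial_uz^m=\ip{m}{u}z^m$. Differentiation along \eqref{eq:dyn} is then the derivation
\begin{equation}
X=\partial_\Omega-\sum_{e\in E}a_e\partial_e,\label{eq:X}
\end{equation}
where $\Omega=\ii b$.

A wider class is needed for an induction. A \emph{root flow} consists of a Euclidean space $V$ of dimension $r\geqslant1$, a full lattice $\Lambda\subset V$ with integer inner products, a finite set $E\subset\Lambda$ with $\ip ee=2$ for all $e\in E$, and a derivation \eqref{eq:X}. Here $\Omega\in V\otimes\C$ and $a_e$ is a positive multiple of $z^e$. The derivation acts on the field $K$ generated over $\C$ by the monomials $z^m$, $m\in\Lambda$. The inner product is extended bilinearly. Set
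\[
v=\Omega-\sum_ea_e\,e,\qquad \Phi=\sum_ea_e,
\]
and let $\omega$ be the wedge product of the forms $d\log z^m$ over a basis of $\Lambda$. With $L_X$ the Lie derivative, direct computation gives
\begin{equation}
\begin{gathered}
Xz^m=\ip mv z^m,\qquad X\Phi=\ip{\Omega-v}{v},\\
L_X\omega=-2\Phi\,\omega.
\end{gathered}\label{eq:ids}
\end{equation}

For a nonzero rational $u\in V$ and a Laurent polynomial $f\neq0$, let $\deg_uf$ be the largest value of $\ip mu$ over the exponents of $f$. The \emph{initial form} $f^u$ is the sum of the terms attaining it. Both notions apply to vector-valued Laurent polynomials, and they extend to $K$ by taking quotients.

Let $F$ be a finitely generated field of transcendence degree $r$ over $\C$. A \emph{divisor} of $F$ is the valuation defined, up to scale, by an irreducible hypersurface in a smooth variety with function field $F$. The following facts are standard \cite[Ch.~VI]{zs}. A discrete valuation trivial on $\C$ is a divisor exactly when its residue field has transcendence degree $r-1$. On a subfield containing $\C$, a divisor restricts to a divisor or to the trivial valuation. Divisors extend to finite extensions, and derivations extend to them uniquely. In particular $-\deg_u$ is a divisor of $K$. For $e\in E$, the divisor
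\[
\nu_e=-\tfrac12\deg_e
\]
is called the \emph{collision} at $e$.

Near a general point of a divisor, choose coordinates $(s,c_1,\dots,c_{r-1})$ in which it is $\{s=0\}$. Write a derivation as
\begin{equation}
D=f_0\,s\frac{\partial}{\partial s}+\sum_{k\geqslant1}f_k\frac{\partial}{\partial c_k}.\label{eq:loc}
\end{equation}
Its order is $\min_k\ord f_k$, which equals $\min_f\ord(Df/f)$. The divisor is \emph{transversal} for $D$ if $\ord f_0<0$ and $\ord f_0<\ord f_k$ for all $k\geqslant1$. Locally, a finite extension only replaces $s$ by a root of $s$. It therefore changes neither the order of $D$ nor transversality.

At a divisor transversal for $X$, some $s^{N-1}X$ with $N\geqslant1$ is holomorphic and crosses $\{s=0\}$. By the flow-box theorem the coordinates can be chosen so that
\[
X=\partial/\partial t,\qquad t=s^N.
\]
The curves $c=\text{const}$ are then trajectories, and $t$ is the complex time measured from the divisor. Orders at such a divisor are normalized by $\ord t=1$.

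\section{Singularities of the Sensor Response}\label{sec:sing}

A transversal divisor is a family of trajectories with the largest possible number of parameters. The first lemma shows that such a family can blow up along only one link. Its proof compares the growth of $\Phi$ with the change of the volume $\omega$.

\begin{mylemma}\label{lem:class}
Let $\nu$ be a transversal divisor of a root flow. Either $\nu=\nu_e$ for some $e\in E$, or all monomials have order zero and are holomorphic in $t$ along the trajectories.
\end{mylemma}

\textbf{Proof.} Define $h\in V$ by $\ord z^m=\ip mh$. If $h=0$, each trajectory tends as $t\to0$ to a point where all monomials are finite and nonzero. The vector field is holomorphic there, so the trajectory is holomorphic in $t$.

Let $h\neq0$. By \eqref{eq:ids}, $v=h/t+o(1/t)$ and $X\Phi\sim-|h|^2/t^2$. Hence $\Phi\sim|h|^2/t$. Write $\omega=\rho\,dt\wedge dc$. Then $\partial_t\rho=-2\Phi\rho$, so $\ord\rho=-2|h|^2$. Each $d\log z^m$ is a constant multiple of $dt/t$ plus a form holomorphic in $(s,c)$. Thus $\ord\rho\geqslant-1$, that is, $|h|^2\leqslant1/2$.

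Since $v$ has order $-1$, some $a_e$ has order at most $-1$. For this $e$,
\[
1\leqslant-\ip eh\leqslant\sqrt2\,|h|\leqslant1.
\]
It follows that $h=-e/2$ and $\ord\rho=-1$. So $\omega$ has a nonzero residue along the divisor. This means that the monomials of a basis of $\Lambda\cap e^\perp$ have independent differentials on the divisor. The initial form $f^e$ of a Laurent polynomial therefore cannot cancel there, and $\ord f=-\frac12\deg_ef$. \eop

The second lemma shows that every collision is seen by every sensor.

\begin{mylemma}\label{lem:vis}
Let $\G$ be connected, let $K=\C(z_1,\dots,z_n)$, and let $y=\sum_k\gamma_kz_k$ with all $\gamma_k\geqslant0$, not all zero. Every collision is transversal, and $y$ is not holomorphic in $t$ along its general trajectory.
\end{mylemma}

\textbf{Proof.} Let $e=\sigma_i-\sigma_j$. Take $s=1/z_i$, and take $z_iz_j$ and the remaining $z_k$ as the coordinates $c$. Then $a_e$ has a double pole in $s$, and every other $a_f$ has at most a simple pole. Since $\partial_ec=0$, the collision is transversal, with $N=2$.

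Pass to coordinates with $X=\partial/\partial t$ and $t=s^2$. As $s\to0$,
\[
z_i\sim A/s,\qquad z_j\sim Bs,\qquad z_k\to\zeta_k\quad(k\neq i,j).
\]
From $v\sim-e/(2t)$ one gets $a_e\sim1/(2t)$, so $B=w_{ij}A$. The numbers $A$ and $\zeta_k$ are general. If $\gamma_i>0$, then $y$ has a pole and the claim holds. Assume $\gamma_i=0$.

For $k\neq i,j$, let $\delta_k$ be the distance from $k$ to $\{i,j\}$, and let $o_k$ be the part of $\log z_k$ that is odd in $s$. If $\delta_k=1$, integration of $v_k$ gives $o_k=g_ks+O(s^3)$, where
\[
g_k=w_{ki}A/\zeta_k-w_{kj}\zeta_k/B.
\]
If $\delta_k\geqslant2$, the odd part of the equation for $\log z_k$ is
\[
\dot o_k=\frac12\sum_lw_{kl}\Big(\frac{\zeta_l}{\zeta_k}+\frac{\zeta_k}{\zeta_l}+O(s)\Big)(o_l-o_k).
\]
By induction on $d$, $o_k=O(s^{2d-1})$ whenever $\delta_k\geqslant d$. The coefficient $g_k$ of $s^{2\delta_k-1}$ in $o_k$ then satisfies
\begin{equation}
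(2\delta_k-1)g_k=\sum_{l:\,\delta_l=\delta_k-1}w_{kl}\Big(\frac{\zeta_l}{\zeta_k}+\frac{\zeta_k}{\zeta_l}\Big)g_l.\label{eq:paths}
\end{equation}

Hence the odd part of each $z_k$, $k\neq i,j$, has leading coefficient $AP-Q/A$, where $P$ and $Q$ are Laurent polynomials in $\zeta$ with nonnegative coefficients, not both zero. The same holds for $z_j$, because $B=w_{ij}A$. Such terms cannot cancel in a nonnegative combination. So $y$ contains an odd power of $s$. \eop

\begin{myremark}
Formula \eqref{eq:paths} is a sum over shortest paths in which every step adds one derivative of smoothness. It is the complex-time counterpart of \cite[Theorem~1]{rp13}, with a collision in place of a failure.
\end{myremark}

\section{Placement of a Single Sensor}\label{sec:place}

In this section one arbitrary agent $p$ is observed, and the designer has exact values of the derivatives of $x_p$ at one instant.

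\begin{myproblem}\emph{[Observation]} Given the network and the derivatives of $x_p$, determine the state.\end{myproblem}

\begin{myproblem}\emph{[Isolation]} Given the left and right derivatives of $x_p$ at a failure, but neither the graph nor the state, determine the failed link.\end{myproblem}

\subsection{Observation of All Agents}

\begin{mytheorem}\label{thm:obs}
For every connected network and every agent $p$, the map
\begin{equation}
x\longmapsto\big(x_p,\dot x_p,\dots,x_p^{(n-1)}\big)\label{eq:jet}
\end{equation}
has a nonsingular Jacobian and a finite fiber through every state outside the zero set of a nonzero trigonometric polynomial. More generally, for $y$ as in Lemma~\ref{lem:vis}, the functions $y,Xy,\dots,X^{n-1}y$ are algebraically independent over $\C$.
\end{mytheorem}

The proof runs as follows. If the theorem failed, the sets of indistinguishable states would form an algebraic foliation preserved by $X$. Lemma~\ref{lem:vis} would make it tangent to every collision. When the leaves are curves, Lemma~\ref{lem:class} rules this out. Leaves of higher dimension are reduced to curves by taking initial forms.

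Fix a root flow. A \emph{$k$-field} is a nonzero finite sum $\xi=\sum_mz^m\xi_m$ with $\xi_m\in\bigwedge^kV\otimes\C$, where $u\in V$ stands for $\partial_u$. It is \emph{invariant} if $L_X\xi=\kappa\xi$ for a Laurent polynomial $\kappa$. In that case, write the term of $\kappa$ with exponent $e\in E$ as $-\kappa_ea_e$. Let $\iota$ denote contraction, and put $\nabla z^m=mz^m$.

\begin{mylemma}\label{lem:dich}
If $\xi$ is invariant, the exponents of $\kappa$ lie in the convex hull $\mathscr{P}$ of $E\cup\{0\}$. For each $e\in E$, exactly one of the following holds:
\begin{align*}
(a)\quad&\kappa_e=\deg_e\xi&&\text{and}\quad\iota_e\xi^e=0;\\
(b)\quad&\kappa_e=\deg_e\xi-2&&\text{and}\quad e\wedge\xi^e=0.
\end{align*}
\end{mylemma}

\textbf{Proof.} Comparing degrees in $L_X\xi=\kappa\xi$ gives $\deg_u\kappa\leqslant\max_{m\in\mathscr{P}}\ip mu$ for every $u$. This is the first claim. Next, with $\Pi=e\wedge\iota_e$,
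\[
L_{a_e\partial_e}(z^m\xi_m)=a_ez^m\big(\ip me-\Pi\big)\xi_m.
\]
The point $e$ is the only point of $\mathscr{P}$ that maximizes $\ip\cdot e$. The terms of top $e$-degree in $L_X\xi=\kappa\xi$ therefore give $\Pi\xi^e=(\deg_e\xi-\kappa_e)\xi^e$. Since $\Pi^2=2\Pi$, the eigenvalue is $0$ or $2$. The two eigenspaces are the kernels of $\iota_e$ and of $e\wedge$. \eop

Call an invariant $k$-field \emph{tangent} if $(a)$ holds for all $e\in E$. Call a $k$-field \emph{algebraic} if the field
\[
O_\xi=\{f\in K:\ \iota_{\nabla f}\xi=0\}
\]
has transcendence degree $r-k$, which is the largest possible value. Taking terms of top degree shows that
\begin{equation}
f\in O_\xi\setminus\{0\}\ \Longrightarrow\ f^u\in O_{\xi^u}.\label{eq:init}
\end{equation}

\begin{mylemma}\label{lem:none}
If $E$ spans $V$, there is no invariant $k$-field with $k\geqslant1$ that is both tangent and algebraic.
\end{mylemma}

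\textbf{Proof.} Suppose that $\xi$ is a counterexample with $|E|$ as small as possible, and put $O=O_\xi$. Invariance gives $XO\subset O$.

\emph{Case $k=1$.} Then $K$ is the function field of a complete smooth curve over $O$, and $O$ is algebraically closed in $K$. The points of this curve are the divisors of $K$ that are trivial on $O$.

No collision is such a point. Indeed, if $\nu_e$ were trivial on $O$, the initial forms $f^e$ of the elements of $O$ would have degree zero and would form a copy of $O$. Their gradients would span $e^\perp$. By \eqref{eq:init}, $\xi^e$ would be parallel to $e$, contrary to $(a)$.

At a point of the curve, choose the coordinates $c$ in $O$ and write $X$ as in \eqref{eq:loc}. The coefficients $f_l=Xc_l$, $l\geqslant1$, lie in $O$ and have no pole. If $f_0$ has no pole, then no logarithmic derivative $Xf/f$ has one, so $v$ is regular. If $f_0$ has a pole, the point is a transversal divisor. It is not a collision, so $v$ is regular by Lemma~\ref{lem:class}.

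Thus $v$ has no poles on a complete curve, and its components lie in $O$. Differentiating $v$ along $\xi$ gives
\[
\Big(\sum_ea_e\,ee^T\Big)\xi=0.
\]
Since $E$ spans $V$, this matrix is positive definite wherever all monomials are positive. It is therefore invertible over $K$, and $\xi=0$. This is a contradiction.

\emph{Case $k\geqslant2$.} Choose a facet of $\mathscr{P}$ that does not contain all of $E$. Let $u$ be a rational outer normal and let $E'\subsetneq E$ be the set of roots on the facet. Let $X'$ consist of the terms of \eqref{eq:X} whose exponents lie on the facet, where $\partial_\Omega$ has exponent $0$. Let $\kappa'$ consist of the terms of $\kappa$ on the facet. Comparison of terms of top $u$-degree gives
\begin{equation}
L_{X'}\xi^u=\kappa'\xi^u.\label{eq:face}
\end{equation}

The main observation is that tangency survives. Let $\eta$ be any nonzero solution of $L_{X'}\eta=\kappa'\eta$ whose exponents are among those of $\xi$. For $e\in E'$,
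\begin{equation}
\deg_e\eta\leqslant\deg_e\xi=\kappa_e=\kappa'_e.\label{eq:semi}
\end{equation}
This excludes $(b)$, so $\eta$ is tangent for $X'$. In particular, $\xi^u$ is tangent.

It is also algebraic. The valuation $-\deg_u$ is either trivial on $O$ or a divisor of $O$. In the first case, $O$ has $r-k$ elements with algebraically independent initial forms of degree zero. In the second case it has $r-k-1$ such elements, and one more element whose degree is nonzero. In both cases \eqref{eq:init} gives $\trd O_{\xi^u}=r-k$.

If the facet misses $0$, then $E'$ spans $V$ and $\xi^u$ is a smaller counterexample. Otherwise $E'$ spans $u^\perp$. Write
\[
\xi^u=\eta_0+u\wedge\eta_1,
\]
where $\eta_0$ and $\eta_1$ take values in the exterior algebra of $u^\perp$. As $E'\perp u$, each of them satisfies \eqref{eq:face}. Each annihilates the initial forms of degree zero found above, because their gradients lie in $u^\perp$.

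In the first case above there are $r-k$ of these forms. This forces $\eta_0=0$, and we take $\eta=\eta_1$. In the second case, the initial form of nonzero degree has a gradient that is not orthogonal to $u$ and that annihilates $\xi^u$. This forces $u\wedge\xi^u\neq0$, and we take $\eta=\eta_0$. In both cases $\eta\neq0$, and $\eta$ is tangent by \eqref{eq:semi}.

Multiplying by a monomial preserves invariance and tangency, and it moves all exponents of $\eta$ into $\Lambda\cap u^\perp$. The result is a tangent $(k-1)$-field or $k$-field for the root flow induced by $X'$ on $u^\perp$. By the counts just made it is algebraic. Since $k-1\geqslant1$, it is a smaller counterexample. \eop

\textbf{Proof of Theorem~\ref{thm:obs}.} The case $n=1$ is clear. For $n\geqslant2$, restrict $X$ to the field $K^0$ generated by the ratios $z_i/z_j$. This is a root flow on the hyperplane $\sum_km_k=0$, which $E$ spans by connectivity. Let $O\subset K^0$ be generated by $Xy/y$ and all its derivatives.

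Suppose that $k=n-1-\trd O\geqslant1$. Take the wedge product of a basis of the derivations of $K^0$ that vanish on $O$. Scale it to a $k$-field $\xi$ whose coefficients have no common factor. Then $\xi$ is algebraic. Since $XO\subset O$, one has $L_X\xi=\kappa\xi$ with $\kappa\in K^0$. The absence of a common factor makes $\kappa$ a Laurent polynomial.

By Lemma~\ref{lem:vis}, the expansion of $Xy/y$ at $\nu_e$ contains a negative or a half-integer power of $t$. Some derivative of it has a pole, so there is $f\in O$ with $\deg_ef\neq0$. If $(b)$ held at $e$, then \eqref{eq:init} would give
\[
0=\iota_{\nabla f^e}(e\wedge\xi^e)=(\deg_ef)\,f^e\xi^e,
\]
which is false. So $\xi$ is tangent, contrary to Lemma~\ref{lem:none}.

Hence $\trd O=n-1$. The function $y$ is homogeneous of degree one, so it is transcendental over $K^0$. Its derivatives therefore generate a field of transcendence degree $n$. If $X^ly$ is algebraic over $\C(y,\dots,X^{l-1}y)$, then so are all later derivatives. Thus the first $n$ are algebraically independent.

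For $y=z_p$, these functions define a dominant map between varieties of dimension $n$. Such a map has finite fibers and a nonsingular Jacobian off the zero set of a nonzero Laurent polynomial. Their values determine, and are determined by, the values in \eqref{eq:jet}. \eop

\subsection{Isolation of the Failed Link}

\begin{mytheorem}\label{thm:iso}
Fix a countable set $\mathscr{S}\subset\mathbb{R}$, and consider connected networks whose weights and biases lie in $\mathscr{S}$. Let $\G$ have $n$ agents, and let a link $\{i,j\}$ that lies on a cycle fail at a state $x$. Assume that the numbers $\exp(\ii x_k)$ are algebraically independent over $\mathbb{Q}(\mathscr{S})$, as they are for almost every $x$.

Let $\G'$ have at most $n$ agents, and let at most one of its links fail at an arbitrary state $x'$. Suppose that agents $p$ of $\G$ and $p'$ of $\G'$ have the same left derivatives and the same right derivatives of orders $0,\dots,n$. The following statements hold.

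$(i)$ $\G'$ has $n$ agents, a link $\{i',j'\}$ has failed in it, and
\[
w'_{i'j'}=w_{ij},\qquad x'_{i'}-x'_{j'}=\pm(x_i-x_j).
\]

$(ii)$ If $\{i,j\}$ is non-separating, there is a bijection between the agents that preserves all links, weights, biases and states, and takes $p$ to $p'$ and $\{i,j\}$ to $\{i',j'\}$.
\end{mytheorem}

By Theorem~\ref{thm:obs}, the derivatives on either side of the failure already tie $x'$ to $x$ by a finite algebraic correspondence. This correspondence must respect both vector fields, and hence their difference. The difference involves only the failed link and acts like a control input placed on it. From there the network is recovered one layer at a time, by the next lemma.

For a set $R$ of agents, let $X_R$ be the derivation \eqref{eq:X} of the subnetwork induced on $R$. For a vector $\gamma$ indexed by $R$, put
\[
S^\pm_\gamma=\sum_k\gamma_kz_k^{\pm1},\quad
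T^+_\gamma=\sum_k\gamma_k\frac{\partial}{\partial z_k},\quad
T^-_\gamma=\sum_k\gamma_kz_k^2\frac{\partial}{\partial z_k}.
\]
For $l\notin R$, let $w_l$ be the vector of weights from $l$ to $R$. Primes denote the same objects for $\G'$ and a set $R'$ of its agents.

Suppose that the variables of both networks are nonzero elements of one field $M\supset\C$, and that the $z_k$ are algebraically independent. Call two Laurent polynomials, in the variables of $R$ and of $R'$ respectively, \emph{matched} if they are equal in $M$.

\begin{mylemma}\label{lem:peel}
Let $\G$ and $\G'$ be connected, and assume the following.
\begin{enumerate}
\item The agents outside $R$ and outside $R'$ form nonempty sets, identified so that their variables, biases and mutual weights agree.
\item For each such agent $l$, the sums $S^\pm_{w_l}$ are matched with their primed counterparts.
\item With $\gamma=\sum_{l\notin R}w_l$, each of $X_R$, $T^+_\gamma$ and $T^-_\gamma$, applied together with its primed counterpart, takes matched pairs to matched pairs.
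\end{enumerate}
Then the identification extends to a bijection of all agents that preserves variables, biases and weights.
\end{mylemma}

\textbf{Proof.} Use induction on $|R|$. Let $N$ and $N'$ be the supports of $\gamma$ and $\gamma'$. Repeated application of $T^+_\gamma$ to $S^-_\gamma$ produces all power sums of the elements $\gamma_k/z_k$, $k\in N$. So $N$ and $N'$ can be identified in such a way that $\gamma_k/z_k=\gamma'_k/z'_k$. If $N$ is empty, then $R$ and $R'$ are empty by connectivity, and the claim holds.

Repeated application of $T^-_\gamma$ to $S^+_\gamma$ shows likewise that each $\gamma'_kz'_k$ equals some $\gamma_lz_l$. It is also a constant multiple of $z_k$, so $l=k$. Hence $\gamma'_k=\gamma_k$ and $z'_k=z_k$ on $N$. By 2), the weights from the identified agents to $N$ agree.

Write the difference of a matched pair as a Laurent polynomial in the variables of $N$, with coefficients in $M$. By 3) and Taylor's formula, it still vanishes after either of the substitutions
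\begin{equation}
z_k\mapsto z_k+\tau\gamma_k,\qquad z_k^{-1}\mapsto z_k^{-1}-\tau\gamma_k\qquad(k\in N).\label{eq:sub}
\end{equation}
Here $\tau$ is an indeterminate and the coefficients are held fixed. Different agents $k$ produce different poles in $\tau$.

Let $R_1=R\setminus N$. For $k\in N$, let $w_k$ be the vector of weights from $k$ to $R_1$. The expression
\[
\frac{2X_Rz_k}{z_k}=2\ii b_k+\sum_{l\in N}w_{kl}\Big(\frac{z_l}{z_k}-\frac{z_k}{z_l}\Big)+\frac{S^+_{w_k}}{z_k}-z_kS^-_{w_k}
\]
is matched with its counterpart. Apply the first substitution to the difference. The pole of $1/z_l$ gives $w'_{kl}=w_{kl}$. The pole of $1/z_k$ then shows that $S^+_{w_k}$ is matched. What remains is affine in $\tau$, and it shows that $S^-_{w_k}$ is matched and $b'_k=b_k$.

Finally, let $f,f'$ be a matched pair in the variables of $R_1$ and $R'_1$. Then
\[
X_Rf=X_{R_1}f+\frac12\sum_{k\in N}\big(z_kT^+_{w_k}f-z_k^{-1}T^-_{w_k}f\big)
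\]
is matched. The poles produced by the two substitutions in \eqref{eq:sub} show that each $T^-_{w_k}f$ and each $T^+_{w_k}f$ is matched. Hence so is $X_{R_1}f$. All three hypotheses now hold for $R_1$. \eop

\textbf{Proof of Theorem~\ref{thm:iso}.} Put $e=\sigma_i-\sigma_j$ and $w=w_{ij}$. The derivation is $X$ before the failure and $X-Y$ after it, where
\begin{equation}
Y=-\tfrac w2\,(z^e-z^{-e})\,\partial_e.\label{eq:Y}
\end{equation}

\emph{Step 1: a common field.} Let $\Bbbk$ be the algebraic closure of $\mathbb{Q}(\mathscr{S})$ in $\C$. For the moment let $z$ and $z'$ denote the numerical states. By Theorem~\ref{thm:obs}, the values of $z_p,\dots,X^{n-1}z_p$ are algebraically independent over $\Bbbk$. They also lie in $\Bbbk(z')$. So $\G'$ has $n$ agents, the $z'_k$ are algebraically independent, and $\Bbbk(z,z')$ has transcendence degree $n$.

Extend scalars from $\Bbbk$ to $\C$. This gives a field $M$ that is finite over both of the rational function fields $K=\C(z)$ and $K'=\C(z')$. Identities between elements of $\Bbbk(z,z')$ that hold in $M$ also hold numerically.

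Extend all derivations to $M$. The left derivatives show that $X$ and $X'$ agree on the transcendence basis $z_p,\dots,X^{n-1}z_p$. Hence $X=X'$. The network is still connected after the failure, so the right derivatives give $X-Y=X'-Y'$ in the same way. Thus $Y=Y'\neq0$, and a link with root $e'=\sigma_{i'}-\sigma_{j'}$ and weight $w'$ has failed in $\G'$. It lies on a cycle, since otherwise the right derivatives would depend on fewer than $n$ variables.

\emph{Step 2: the failed link.} Consider a divisor of $M$ that lies over $\nu_e$ or $\nu_{-e}$. By Lemma~\ref{lem:vis} it is transversal for $X$, and $z_p=z'_{p'}$ is not holomorphic in $t$ there. By Lemma~\ref{lem:class} it lies over a collision $\nu_{f'}$ of $\G'$. By \eqref{eq:Y}, the order of $Y$ there is $-1$, while that of $Y'$ is $-|\ip{e'}{f'}|/2$. So $f'=\pm e'$. The same argument applies with the two networks exchanged.

The kernel $C$ of $Y$ in $M$ is the algebraic closure in $M$ of the field generated by the $z^m$ with $m\perp e$. So $M$ is the function field of a curve over $C$. Put
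\[
q=\frac{z^e-1}{z^e+1},\qquad q'=\frac{z'^{e'}-1}{z'^{e'}+1}.
\]
The points of the curve at which $q^2=1$ are exactly the divisors over $\nu_{\pm e}$. By the previous paragraph they are also the points at which $q'^2=1$.

Moreover, $Yq=-2wq$ and $Yq'=-2w'q'$. Hence $w'\,dq/q=w\,dq'/q'$ on the curve. Comparing residues gives $w'/w=\mu'/\mu$ with coprime positive integers $\mu,\mu'$, and then $q'^{\mu}/q^{\mu'}\in C$. Over an algebraic closure of $C$, the image of $(q,q')$ is therefore a curve $\tau\mapsto(\tau^\mu,\theta\tau^{\mu'})$ with $\theta\neq0$. The equations $\tau^{2\mu}=1$ and $\theta^2\tau^{2\mu'}=1$ must have the same solutions. This forces $\mu=\mu'=1$ and $\theta=\pm1$.

Thus $w'=w$ and $z'^{e'}=z^{\pm e}$, which proves $(i)$. Orient $e'$ so that $z'^{e'}=z^e$, and rename $i',j'$ as $i,j$. Then \eqref{eq:Y} gives $\partial_e=\partial'_{e'}$.

\emph{Step 3: the rest of the network.} Assume now that the link is non-separating. Let $R$ and $R'$ be the sets of agents other than $i,j$, and put $\alpha=w_i$ and $\beta=w_j$. The vectors $\alpha,\beta,\alpha',\beta'$ are nonzero, because both failed links lie on cycles.

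Group the terms of \eqref{eq:X} as $X=\sum_{d=-2}^{2}X_d$ with $[\partial_e,X_d]=dX_d$. Such a decomposition is unique, so $X_d=X'_d$. The derivation $X_0$ acts as $X_R$ on the variables of $R$, and it multiplies $z_i$ and $z_j$ by $\ii b_i$ and $\ii b_j$.

There is a nonzero nonnegative combination $y$ of the variables of $R$ that also lies in $\C(z'_k:k\in R')$. To see this, note that $\partial_ez_p/z_p$ shows whether the sensor is $i$, is $j$, or is neither. The same alternative therefore holds in both networks. If $p\in R$, take $y=z_p$. If $p=i$, take $y=S^+_\alpha=2X_{-1}z_p$. If $p=j$, take $y=S^+_\beta=2X_1z_p$.

The subnetwork on $R$ is connected. By Theorem~\ref{thm:obs}, the derivatives of $y$ under $X_0$ generate a field of transcendence degree $n-2$. Hence $\C(z_k:k\in R)$ and $\C(z'_k:k\in R')$ have the same algebraic closure $F$ in $M$. The variables $z_i,z_j$ are algebraically independent over $F$.

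\emph{Step 4: the two ends.} Abbreviate the primed counterpart of $S^\pm_\alpha$ as $S'^\pm_\alpha$, and likewise for $\beta$ and $T$. From \eqref{eq:X},
\begin{align*}
2X_1|_F&=z_iT^+_\alpha-z_j^{-1}T^-_\beta,\\
2X_1z_i/z_i&=-z_iS^-_\alpha,\qquad 2X_1z_j/z_j=z_j^{-1}S^+_\beta.
\end{align*}
The formulas for $X_{-1}$ follow by exchanging $i,\alpha$ with $j,\beta$. Consider the pairs $\mathbf{a}=(T^+_\alpha,-S^-_\alpha)$ and $\mathbf{b}=(-T^-_\beta,-S^+_\beta)$, each consisting of a derivation of $F$ and an element of $F$. Evaluating $2X_1=2X'_1$ on $F$ and on $\log z^e$ gives
\begin{equation}
z_i\mathbf{a}+z_j^{-1}\mathbf{b}=z'_i\mathbf{a}'+z_j'^{-1}\mathbf{b}'.\label{eq:ab}
\end{equation}

The pairs $\mathbf{a}',\mathbf{b}'$ are linearly independent over $F$. Indeed, $\mathbf{b}'=g\mathbf{a}'$ would give $g\alpha'_k=-\beta'_kz_k'^2$ for all $k$, and then $S'^+_\beta=gS'^-_\alpha=-S'^+_\beta$, which is impossible. By \eqref{eq:ab}, $z'_i$ and $z_j'^{-1}$ are therefore linear forms in $z_i$ and $z_j^{-1}$ over $F$. Their product is $z_iz_j^{-1}$. By unique factorization, one of them equals $\lambda z_i$ with $\lambda\in F$.

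If it is $z_j'^{-1}$, \emph{reflect} $\G'$: replace each $z'_k$ by $1/z'_k$, change the sign of the biases, and exchange the names $i,j$. This is a symmetry of \eqref{eq:dyn}, and it preserves $z'^{e'}$ and $\partial'_{e'}$. After a possible reflection, then,
\[
z'_i=\lambda z_i,\qquad z'_j=\lambda z_j,\qquad z'_{p'}=z_p^{\pm1},
\]
with the minus sign exactly when the reflection was used. Comparing coefficients in \eqref{eq:ab}, and in its analogue for $X_{-1}$, gives for $\gamma\in\{\alpha,\beta\}$
\begin{equation}
T^\pm_\gamma=\lambda^{\pm1}T'^\pm_\gamma,\qquad S^\pm_\gamma=\lambda^{\mp1}S'^\pm_\gamma.\label{eq:TS}
\end{equation}

It follows that $2X_1\lambda/\lambda=z_iS^-_\alpha-z'_iS'^-_\alpha=0$, and similarly $X_{-1}\lambda=0$. Since $\lambda\in F$, this implies $T^\pm_\alpha\lambda=T^\pm_\beta\lambda=0$. Also $X_{\pm2}\lambda=0$, and $X_0\lambda/\lambda=\ii(b'_i-b_i)$ is a constant.

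\emph{Step 5: conclusion.} The variables $z'_k/\lambda$ satisfy the equations of $\G'$ with all biases shifted by one constant. They equal $z_i,z_j$ at $i,j$, and applying $X_0$ shows that the shifted biases there are $b_i,b_j$. By \eqref{eq:TS} and the vanishing of $T^\pm_\gamma\lambda$, they satisfy the hypotheses of Lemma~\ref{lem:peel}. So the agents can be identified, with equal weights, in such a way that $z'_k=\lambda z_k$ for all $k$.

Let $p'$ be identified with $l$. Then $z_p^{\pm1}=\lambda z_l$, so $\ip{\pm\sigma_p-\sigma_l}{v}$ is constant. The monomials $a_f$ are linearly independent, so $\pm\sigma_p-\sigma_l$ is orthogonal to every root. It is thus a multiple of $(1,\dots,1)$. The graph has a cycle, so $n\geqslant3$, and this vector must be zero. Hence no reflection was used, $l=p$, and $\lambda=1$. In particular the biases were not shifted. This proves $(ii)$. \eop

\begin{myremark}
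Suppose that $\G$ is known to the designer. Part $(ii)$ then locates the link up to an automorphism of the network that fixes $p$. Nothing more is possible when the state is unknown, since such an automorphism does not change the response. If the weights are pairwise distinct, part $(i)$ alone identifies any failed link that lies on a cycle.
\end{myremark}

\section{Examples and Discussions}\label{sec:ex}

In the examples the weights are one and the biases are zero.

Consider first the complete graph with $n\geqslant3$. Under the linear protocol, an agent $p$ whose own links are intact satisfies $\dot x_p=\sum_kx_k-nx_p$, and $\sum_kx_k$ is conserved before and after a failure. A link with no sensor at either end can thus fail unnoticed at every state, so detection needs $n-1$ sensors. Under \eqref{eq:dyn}, the failure of $\{i,j\}$ with $i,j\neq p$ changes $\ddot x_p$ by
\[
\sin(x_j-x_i)\big[\cos(x_j-x_p)-\cos(x_i-x_p)\big].
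\]
This is of third order in the distance from agreement, and linearization discards it. At almost every state, Theorem~\ref{thm:iso} shows that one sensor determines the set of all $n$ phases and the two phases that the failed link joined.

Consider next the undirected cycle. Every link is non-separating. At almost every state, one sensor isolates a failure up to the reflection through that sensor, and it distinguishes the cycle from all other connected unweighted graphs with at most $n$ agents.

Two-way links cannot simply be dropped from the assumptions. In the directed star of \cite{rp13} the outer agents do not move, and the center senses them only through the sum of their $z_k$. With three or more outer agents, Theorem~\ref{thm:obs} has no analogue for that digraph.

Finally, rescaling the states shows that the theorems hold for the coupling $\varepsilon^{-1}\sin(\varepsilon u)$ with any $\varepsilon>0$, with states taken modulo $2\pi/\varepsilon$. On bounded sets this coupling is arbitrarily close to the linear one.

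\section{Conclusions}\label{sec:conc}

Every connected undirected network with positive weights and sinusoidal coupling was shown to be observable from any one agent, at almost every state and up to a finite ambiguity. At almost every state, the failure of a non-separating link reduces that ambiguity to a relabeling. It reveals both the link and the network among candidates with no more agents and with parameters in a given countable set. These are uniqueness results for exact data, and they provide neither an efficient algorithm nor bounds on the effect of noise. Exceptional states are not covered, and some must be excluded, since no failure is visible at exact agreement with zero biases. Full recovery for separating links and for simultaneous failures is not established here.

\end{document}
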